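# Recovering the quasiconvex hull from the quasiconvex subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract** The Fenchel-Moreau subdifferential of an epi-pointed lower semicontinuous function on $\mathbb R^n$ is known to determine its closed convex hull up to a constant. We ask whether the quasiconvex subdifferential of Daniilidis, Hadjisavvas and Martínez-Legaz does the same for the quasiconvex hull, and we answer the question for coercive locally Lipschitz functions on $\mathbb R^n$. If two such functions have the same quasiconvex subdifferential, their hulls agree up to an increasing change of scale. The hulls differ by a constant if $n=1$, if $n=2$ and the underlying subdifferential is the Fréchet one, or if one of the functions is lower-$C^{1,\alpha}$ with $\alpha\ge 1-2/n$. These conditions are sharp. For $n\geq3$ and every $0<\alpha<1-2/n$ we construct counterexamples that are maxima of two $C^{1,\alpha}$ functions. For the upper Dini subdifferential we construct Lipschitz counterexamples in the plane.

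**Key words.** Quasiconvex subdifferential, quasiconvex hull, integration of subdifferentials, lower-$C^{1,\alpha}$ function, Sard theorem

**AMS subject classification.** 26B25, 49J52, 52A20, 58K05

**Abbreviated title.** Recovering the quasiconvex hull

## 1 Introduction

By a theorem of Rockafellar [16], a proper lower semicontinuous convex function is determined up to a constant by its Fenchel-Moreau subdifferential. For a nonconvex function this subdifferential is empty outside the set where the function touches its convex hull. Benoist and Daniilidis [3] showed that it nevertheless determines the closed convex hull up to a constant, for lower semicontinuous functions on $\mathbb R^n$ that are epi-pointed (the conjugate is finite on a nonempty open set). Infinite-dimensional versions are given in [5], [6]. In quasiconvex analysis, integration has been studied for the lower subdifferential of Plastria [1] and for normal cones to sublevel sets. De Pascale and Pegon [10] recently proved that every cyclically quasimonotone operator on a separable Banach space is contained in the normal cone operator of a quasiconvex function. They also show that even a maximal operator need not determine the sublevel sets of that function.

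The quasiconvex subdifferential $\partial^q$ was introduced by Daniilidis, Hadjisavvas and Martínez-Legaz [8] as a counterpart of the Fenchel-Moreau subdifferential. It keeps those elements of a local subdifferential $\partial f(x)$ that are normal to the whole sublevel set, so it records slopes as well as directions. It is defined for functions that are not quasiconvex, and it is empty wherever a continuous coercive function exceeds its quasiconvex hull. This suggests the following question, which we have not found in the literature: *does $\partial^q f$ determine the quasiconvex hull of $f$ up to a constant?* For two locally Lipschitz quasiconvex functions a positive answer follows from [8, Proposition 8] and Rademacher's theorem. In general, however, the domain of $\partial^q f$ may be a Lebesgue null set, and this argument gives nothing.

We settle the question for coercive locally Lipschitz functions on $\mathbb R^n$, when $\partial$ is the Fréchet or the upper Dini subdifferential. The operator $\partial^q f$ always determines the family of sublevel sets of the hull (Theorem 7). Whether it determines the values of the hull up to a constant depends on the dimension and on the choice of $\partial$. With the Fréchet subdifferential it does so exactly when $n\le2$, and with the upper Dini subdifferential exactly when $n=1$. Within the class of lower-$C^{1,\alpha}$ functions it does so exactly when
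$$\alpha\ \ge\ 1-\frac2n$$
(Corollary 14). Below this threshold the failure is extensive: one operator is compatible with every strictly increasing, unbounded, 1-Lipschitz rescaling of the hull (Theorem 12).

The obstruction is a failure of Sard's theorem, of the kind discovered by Whitney [18]. The closest example we know is Buczolich's $C^1$ function of two variables whose tangent planes fill an open set of planes [4]. Our problem requires more, since the points of tangency must also contain the extreme points of a nested family of convex bodies. We obtain such a family from lattices sliding on a paraboloid. The positive result at the critical exponent rests on a Sard-type theorem for almost monotone sets (Proposition 8). Its proof uses Minty's parametrization [15] and a subdivision of segments in the spirit of Bates [2].

Section 2 contains the definitions and the extension theorem that we need. Section 3 begins with the determination of the sublevel sets, then treats the determination up to a constant (Subsection 3.1) and the counterexamples (Subsection 3.2).

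## 2 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm of $\mathbb R^n$, $\mathbb B$ for the closed unit ball and $\mathbb S$ for the unit sphere. Lebesgue outer measure is denoted by $\operatorname{vol}$. The letters $c,C$ denote positive constants that may change from line to line.

A function $f:\mathbb R^n\to\mathbb R$ is called *admissible* if it is locally Lipschitz and $f(x)\to+\infty$ as $|x|\to\infty$. We set $S_a(f)=\{f\le a\}$ and $S_a^<(f)=\{f<a\}$. The normal cone to a set $A$ at $x$ is
$$N_A(x)=\{p:\langle p,y-x\rangle\le0\ \ \forall y\in A\}.$$
We write $N_f(x)$ and $N_f^<(x)$ for the normal cones at $x$ to $S_{f(x)}(f)$ and $S^<_{f(x)}(f)$.

The symbol $\partial$ stands for either the Fréchet or the upper Dini subdifferential:
$$\partial^Ff(x)=\{p: f(x+v)\ge f(x)+\langle p,v\rangle+o(|v|)\},$$
$$\partial^{D^+}f(x)=\Big\{p:\ \langle p,v\rangle\le\limsup_{t\searrow0}\frac{f(x+tv)-f(x)}t\ \ \forall v\Big\}.$$
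Both sets are convex, the first is contained in the second, and both reduce to the gradient at points of differentiability.

**Definition 1** ([8, Definition 5]) *The quasiconvex subdifferential is given by $\partial^qf(x)=\partial f(x)\cap N_f(x)$ if $N_f^<(x)\ne\{0\}$, and by $\partial^qf(x)=\emptyset$ otherwise.*

Let $f$ be admissible. For $a\ge\min f$ let $K_a(f)=\operatorname{co}S_a(f)$, and let $h_f(a,\cdot)$ be the support function of this compact set. Continuity of $f$ and Carathéodory's theorem give
$$K_a(f)\subseteq\operatorname{int}K_b(f)\ \text{ for }a<b,\qquad K_a(f)=\bigcap_{b>a}K_b(f).\tag{1}$$
The *quasiconvex hull* of $f$, that is, its greatest quasiconvex minorant, is therefore
$$\hat f(x)=\min\{a:x\in K_a(f)\}.$$

**Lemma 2** *Let $f$ be admissible.*

*(i) If $N_f(x)\neq\{0\}$, then $\partial^qf(x)=\partial f(x)\cap N_f(x)$.*

*(ii) If $f(x)>\hat f(x)$, then $\partial^qf(x)=\emptyset$.*

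**Proof** Assertion (i) holds because $N_f(x)\subseteq N_f^<(x)$. For (ii), take $\hat f(x)<b<f(x)$. By (1), $x\in\operatorname{int}K_b(f)\subseteq\operatorname{co}S^<_{f(x)}(f)$, so $N_f^<(x)=\{0\}$. $\square$

**Definition 3** *Let $0<\alpha\le1$. A locally Lipschitz function $f$ is lower-$C^{1,\alpha}$ if every point is the center of an open ball on which, for some $M$ and all $t\in[0,1]$,*
$$f((1-t)x+ty)\le(1-t)f(x)+tf(y)+Mt(1-t)|x-y|^{1+\alpha}.\tag{2}$$

These classes decrease as $\alpha$ increases. We refer to [9] for their description as local maxima of compact families of $C^{1,\alpha}$ functions. Here $C^{1,\alpha}$ means differentiable with $\alpha$-Hölder gradient. A maximum of finitely many $C^{1,\alpha}$ functions satisfies (2), by Taylor's formula. Letting $t\searrow0$ in (2) we obtain, for $x,y$ in the ball,
$$f(y)\ge f(x)+\langle p,y-x\rangle-M|y-x|^{1+\alpha}\quad\text{for all }p\in\partial^{D^+}f(x).\tag{3}$$
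In particular, $\partial^{D^+}f=\partial^Ff$ for lower-$C^{1,\alpha}$ functions.

We shall use the following form of Whitney's extension theorem; see [13] and [17, Chapter VI].

**Theorem 4** *Let $E\subseteq\mathbb R^n$ be nonempty and closed, and let $0<\alpha<1$.*

*(i) Suppose that $F:E\to\mathbb R$ and $G:E\to\mathbb R^n$ satisfy, for all $x,x'\in E$,*
$$|F(x')-F(x)-\langle G(x),x'-x\rangle|\le C|x'-x|^{1+\alpha},\qquad|G(x')-G(x)|\le C|x'-x|^\alpha.$$
*Then $F$ extends to a $C^{1,\alpha}$ function on $\mathbb R^n$ whose gradient equals $G$ on $E$.*

*(ii) There is a $C^{1,\alpha}$ function $\rho\ge\operatorname{dist}(\cdot,E)^{1+\alpha}$ that vanishes on $E$ together with its gradient.*

In (ii) one takes a multiple of the $(1+\alpha)$-th power of the regularized distance of [17, Chapter VI, §2].

## 3 The quasiconvex hull and the subdifferential $\partial^q$

We work with a value function that is classical in quasiconvex duality (see [7], [14]). For admissible $f$ put
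$$\psi_f(p,t)=\min\{f(x):\langle p,x\rangle\ge t\},\qquad(p,t)\in\mathbb S\times\mathbb R.\tag{4}$$
A point attaining this minimum will be called an *$f$-minimizer for $(p,t)$*. The function $\psi_f(p,\cdot)$ is nondecreasing and equals $\min f$ near $-\infty$. Its derivative is denoted by $\psi_f'(p,t)$.

For $a\ge\min f$ we have $\psi_f(p,t)\le a$ if and only if $t\le h_f(a,p)$. Together with (1), this gives
$$\psi_f(p,h_f(a,p))=a,\qquad\hat f(x)=\sup_{p\in\mathbb S}\psi_f(p,\langle p,x\rangle).\tag{5}$$
For $|t|\le T$ the minimizers lie in a bounded set, since $tp$ is feasible in (4). If $x$ is an $f$-minimizer for $(p,t)$, then $x+(t'-\langle p',x\rangle)^+p'$ is feasible for $(p',t')$. Hence
$$\psi_f(p',t')\le\psi_f(p,t)+C_T\,(t'-\langle p',x\rangle)^+\qquad\text{for }|t|,|t'|\le T.\tag{6}$$
Since $\langle p,x\rangle\ge t$, it follows that $\psi_f$ is locally Lipschitz.

The second part of the next lemma is an instance of [8, Proposition 16].

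**Lemma 5** *Let $f$ be admissible.*

*(i) If $\psi_f'(p,t)>0$, then every $f$-minimizer $x$ for $(p,t)$ satisfies $\langle p,x\rangle=t$ and $p\in N_f(x)$.*

*(ii) If $\langle p,x\rangle=t$ and $p\in N_f(x)$, then $x$ is an $f$-minimizer for $(p,t)$. If moreover $\lambda=\psi'_f(p,t)$ exists, then $\lambda p\in\partial^qf(x)$.*

**Proof** (i) We have $\psi_f(p,s)>\psi_f(p,t)=f(x)$ for all $s>t$. Thus $\langle p,y\rangle>t$ implies $f(y)>f(x)$, which gives both assertions.

(ii) We have $f>f(x)$ on the open half-space $\{\langle p,\cdot\rangle>t\}$, hence $f\ge f(x)$ on its closure. So $y\mapsto\psi_f(p,\langle p,y\rangle)$ is a minorant of $f$ that touches it at $x$. Its gradient at $x$ is $\lambda p$, whence $\lambda p\in\partial^Ff(x)$. Since $\lambda\ge0$, Lemma 2(i) applies. $\square$

**Lemma 6** *Let $f,g$ be admissible with $\partial^qf=\partial^qg$. Suppose that $\lambda=\psi_f'(p,t)>0$, and let $x$ be an $f$-minimizer for $(p,t)$. Then $\langle p,x\rangle=t$, $p\in N_g(x)$, and $x$ is a $g$-minimizer for $(p,t)$. If $\mu=\psi_g'(p,t)$ exists, then both $\lambda p$ and $\mu p$ belong to $\partial^qf(x)$.*

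**Proof** By Lemma 5, $\langle p,x\rangle=t$ and $\lambda p\in\partial^qf(x)=\partial^qg(x)\subseteq N_g(x)$. Now apply Lemma 5(ii) to $g$. $\square$

**Theorem 7** *Let $f,g$ be admissible with $\partial^qf=\partial^qg$. Then $\hat g=\theta\circ\hat f$ for an increasing homeomorphism $\theta:[\min f,+\infty[\,\to[\min g,+\infty[$.*

**Proof** The case $n=1$ is contained in Theorem 9 below, whose proof is independent of this one. Let $n\ge2$.

Call $(a,p)$ *good* if $\psi_f'(p,h_f(a,p))$ exists and is positive. This is a Borel condition. A locally Lipschitz nondecreasing function maps the set where it has no positive derivative onto a null set. By (5), for each $p$ the pair $(a,p)$ is therefore good for almost all $a\ge\min f$. By Fubini's theorem, for almost every $a$ it is good for almost all $p$.

Fix such an $a$, and put $h=h_f(a,\cdot)$ and $\beta(p)=\psi_g(p,h(p))$. The function $\beta$ is Lipschitz on $\mathbb S$. For almost every $p$, the pair $(a,p)$ is good and both $h$ and $\beta$ are differentiable at $p$. For such a $p$, let $x$ be an $f$-minimizer for $(p,h(p))$. Then $x\in K_a(f)$ and $\langle p,x\rangle=h(p)$, so $x=\nabla h(p)$. By Lemma 6, $x$ is also a $g$-minimizer. Applying (6) to $g$ we get
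$$\beta(p')\le\beta(p)+C\big(h(p')-\langle p',x\rangle\big)=\beta(p)+o(|p'-p|).$$
Hence the derivative of $\beta$ vanishes almost everywhere. Since $\mathbb S$ is connected, $\beta$ equals a constant $b$. For the same $p$ and $x$ we have $g(x)=b$ and $p\in N_g(x)$, so $h_g(b,p)=\langle p,x\rangle=h(p)$. By continuity, $K_b(g)=K_a(f)$.

Thus the set $A$ of those $a$ for which $K_a(f)=K_b(g)$ for some $b$ is dense in $[\min f,+\infty[$. By (1), $b=\theta(a)$ is unique and strictly increasing in $a$. By symmetry, $\theta(A)$ is dense in $[\min g,+\infty[$. So $\theta$ extends to an increasing homeomorphism between these half-lines. The second relation in (1) now gives $K_a(f)=K_{\theta(a)}(g)$ for all $a$. $\square$

### 3.1 Determination up to a constant

We first prove the Sard-type result. For two triples $(y,q,b)$ and $(y',q',b')$ we write $\Delta y=y'-y$, and similarly for other quantities.

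**Proposition 8** *Let $d\ge2$ and $\alpha=\frac{d-1}{d+1}$. Let $\Gamma\subseteq\mathbb R^d\times\mathbb R^d\times\mathbb R$ be a bounded set of triples $(y,q,b)$, any two of which satisfy*
$$|\Delta b|\le\langle\Delta q,\Delta y\rangle+M|\Delta y|^{1+\alpha}.\tag{7}$$
*Then $\{(q,b):(y,q,b)\in\Gamma\text{ for some }y\}$ is a null subset of $\mathbb R^{d+1}$.*

**Proof** Passing to the closure, we may assume that $\Gamma$ is compact. Let $Y$ be its projection on the first factor. By (7), $b=b(y)$ is a Lipschitz function on $Y$. For $Z\subseteq\mathbb R^d$ put
$$\Phi(Z)=\{(q,b):(y,q,b)\in\Gamma\text{ for some }y\in Z\}.$$

*Step 1.* Let $0<r\le1$ and $\kappa=r^{1-\alpha}$. Partition $\mathbb R^d$ into a grid of cubes of diameter $r$. A *cell* is the set of triples of $\Gamma$ for which $y+\kappa q$ lies in a given cube. There are at most $Cr^{-d}$ nonempty cells. Two triples of one cell satisfy, by (7),
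$$|\Delta y|^2+\kappa^2|\Delta q|^2\le r^2-2\kappa\langle\Delta q,\Delta y\rangle\le r^2+2Mr^{1-\alpha}|\Delta y|^{1+\alpha}.$$
Since $\alpha<1$, this gives successively
$$|\Delta y|\le Cr,\qquad|\Delta q|\le Cr^\alpha,\qquad|\Delta b|\le Cr^{1+\alpha}.$$
As $d\alpha+1+\alpha=d$, the $(q,b)$-projection of a cell has measure at most $Cr^d$.

Let $Z$ be compact. The cubes of the cells that contribute to $\Phi(Z)$ lie within distance $C\kappa$ of $Z$. Summing over them and letting $r\to0$, we obtain
$$\operatorname{vol}\Phi(Z)\le C\operatorname{vol}Z.\tag{8}$$
This inequality extends to open sets by exhaustion, and then to all sets by outer regularity.

*Step 2.* We claim that for $0<|v|\le1$,
$$I(v):=\int_{Y\cap(Y-v)}|b(y+v)-b(y)|\,dy\le C|v|^{1+\alpha}.\tag{9}$$
Fix $y_0\in\mathbb R^d$, and let $j_0<\dots<j_m$ be the integers $j$ with $y_0+jv\in Y$. Choose triples $(y_0+j_iv,q_i,b_i)\in\Gamma$, and put $k_i=j_{i+1}-j_i$. Dividing (7) by $k_i$ and using $k_i^\alpha\le k_i$, we get
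$$\frac{|b_{i+1}-b_i|}{k_i}\le\langle q_{i+1}-q_i,v\rangle+Mk_i|v|^{1+\alpha}.$$
The first terms on the right telescope, and $|v|\sum k_i\le\operatorname{diam}Y$. Hence the sum of $|b_{i+1}-b_i|$ over the indices with $k_i=1$ is at most $C|v|^\alpha$. Integrate this bound over the slab $0\le\langle y_0,v\rangle<|v|^2$. Only a set of points $y_0$ of measure at most $C|v|$ contributes, and (9) follows.

*Step 3.* Fix $\varepsilon>0$, and let $Y_v$ be the set of $y\in Y\cap(Y-v)$ with $|b(y+v)-b(y)|>\varepsilon|v|^{1+\alpha}$. We claim that
$$\operatorname{vol}Y_v\to0\quad\text{as }v\to0.\tag{10}$$
For a positive integer $k$ let $Y'=\bigcap_{j=0}^k(Y-jv/k)$. Continuity of translations in $L^1$ gives $\operatorname{vol}(Y\setminus Y')\to0$ as $v\to0$. By (9),
$$\int_{Y'}|b(y+v)-b(y)|\,dy\le kI(v/k)\le Ck^{-\alpha}|v|^{1+\alpha}.$$
Therefore $\limsup_{v\to0}\operatorname{vol}Y_v\le Ck^{-\alpha}/\varepsilon$. Letting $k\to\infty$ proves (10).

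*Step 4.* For each cube $Q$ of the grid that meets $Y$, let $\beta_Q$ be the measure of the set of pairs $(y,y')\in(Q\cap Y)^2$ with $|b(y)-b(y')|>\varepsilon r^{1+\alpha}$. By (10),
$$\sum_Q\beta_Q\le\int_{|v|\le r}\operatorname{vol}Y_v\,dv=o(r^d).$$
By Fubini's theorem there is $y_Q\in Q\cap Y$ such that the set
$$Z_Q=\{y\in Q\cap Y:|b(y)-b(y_Q)|>\varepsilon r^{1+\alpha}\}$$
satisfies $(\operatorname{vol}Z_Q)^2\le\operatorname{vol}Z_Q\cdot\operatorname{vol}(Q\cap Y)\le\beta_Q$. There are at most $Cr^{-d}$ such cubes. By the Cauchy-Schwarz inequality, the measure of $Z=\bigcup_QZ_Q$ thus tends to $0$ with $r$.

The $y$-projection of a cell meets a bounded number of cubes. Hence the triples of a cell with $y\notin Z$ have their values $b$ in a bounded number of intervals of length $2\varepsilon r^{1+\alpha}$. Their $(q,b)$-projection has measure at most $C\varepsilon r^d$. Using (8),
$$\operatorname{vol}\Phi(Y)\le C\operatorname{vol}Z+C\varepsilon,$$
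with $C$ independent of $r$ and $\varepsilon$. Let $r\to0$ and then $\varepsilon\to0$. $\square$

In the following theorem the extra regularity is required of only one of the two functions.

**Theorem 9** *Let $f,g$ be admissible with $\partial^qf=\partial^qg$. Then $\hat g-\hat f$ is constant in each of the following cases:*

*(i) $n=1$;*

*(ii) $n=2$ and $\partial f=\partial^Ff$;*

*(iii) $n\ge3$ and $f$ is lower-$C^{1,\alpha}$ for some $\alpha\ge1-2/n$.*

**Proof** Let $D$ be the Borel set of pairs $(p,t)$ at which $\lambda=\psi_f'(p,t)$ and $\mu=\psi_g'(p,t)$ exist and are different. It suffices to show that $D$ is null. Indeed, then $\psi_g(p,\cdot)-\psi_f(p,\cdot)\equiv\min g-\min f$ for almost every $p$. By continuity this holds for every $p$, and (5) concludes.

Let $(p,t)\in D$. One of $\lambda,\mu$ is positive. Lemma 6, with $f$ and $g$ exchanged if necessary, provides a point $x=x(p,t)$ such that $\langle p,x\rangle=t$, $x$ is both an $f$-minimizer and a $g$-minimizer for $(p,t)$, and $\partial f(x)$ contains the nondegenerate segment $[\lambda p,\mu p]$.

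(i) The function $f$ is not differentiable at $x=tp$, so $D$ is null.

(ii) Fix $p$, and use orthonormal coordinates $x=(s,t)$ in which $p=(0,1)$. It suffices to show that, for rational $\lambda_1<\lambda_2$, the set
$$Z=\{x:\lambda_1p,\ \lambda_2p\in\partial^Ff(x)\}$$
has a null projection on the $t$-axis. Let $Z_{\varepsilon,k}$ consist of those $x\in Z$ for which
$$f(y)\ge f(x)+\lambda_i\langle p,y-x\rangle-\tfrac\varepsilon2(\lambda_2-\lambda_1)|y-x|\qquad(|y-x|\le1/k,\ i=1,2).$$
For each $\varepsilon>0$ these sets increase to $Z$ as $k\to\infty$. Take $x,x'\in Z_{\varepsilon,k}$ with $|\Delta x|\le1/k$ and $t'\geq t$. Adding the inequality at $x$ with $i=2$ to the one at $x'$ with $i=1$, we get $|\Delta t|\le\varepsilon|\Delta x|$.

The case $\varepsilon=1/2$ shows that $Z$ is a countable union of sets $V$ of diameter at most $1$ on which $|\Delta x|\le2|\Delta s|$. Such a set $V$ splits into $2k$ pieces of diameter at most $1/k$. So the $t$-projection of $V\cap Z_{\varepsilon,k}$ has outer measure at most $2\varepsilon$. Letting $k\to\infty$ and then $\varepsilon\to0$, we see that the projection of $V$ is null.

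(iii) We may assume that $\alpha=1-2/n$, which equals $\frac{d-1}{d+1}$ for $d=n-1$. The set $D$ is a countable union of sets $D_0$, on each of which the following hold after a permutation and change of sign of the coordinates:

- $p$ is a positive multiple of a vector $P=(q,1)$ with $\|q\|_\infty\le1$;
- the points $x(p,t)$ lie in one ball on which (3) holds;
- $\lambda_1P,\lambda_2P\in\partial f(x(p,t))$ for fixed numbers $0<\lambda_1<\lambda_2$.

Write $x=(y,x_n)$. For two elements of $D_0$ put $A=\langle P,\Delta x\rangle$ and $A'=\langle P',\Delta x\rangle$, so that $A'-A=\langle\Delta q,\Delta y\rangle$. Adding the inequalities (3) at $x$ and at $x'$ gives $\lambda_iA\le\lambda_jA'+2M|\Delta x|^{1+\alpha}$, that is,
$$(\lambda_i-\lambda_j)A\le\lambda_j\langle\Delta q,\Delta y\rangle+2M|\Delta x|^{1+\alpha}\qquad(i,j\in\{1,2\}).$$
Set
$$\sigma=\langle\Delta q,\Delta y\rangle+\frac{2M}{\lambda_1}|\Delta x|^{1+\alpha}.$$
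The choice $i=j=1$ gives $\sigma\ge0$. The two choices with $i\ne j$ give $|A|\le C\sigma$, and by symmetry $|A'|\le C\sigma$. In particular,
$$|\Delta x|\le C|\Delta y|+|A|\le C|\Delta y|+C|\Delta x|^{1+\alpha}.$$
Subdividing $D_0$ so that the points $x$ have small diameter, we may therefore assume that $|\Delta x|\le C|\Delta y|$.

Let $\chi=\psi_f+\psi_g$ and $b=\chi(p,t)=f(x)+g(x)$. Since $\psi_f$ is locally Lipschitz,
$$f(x')\ge\psi_f(p,\langle p,x'\rangle)\ge f(x)-C|A|.$$
The same holds for $g$, and with $x$ and $x'$ exchanged. Hence $|\Delta b|\le C\sigma$. After dividing $b$ by a constant, the triples $(y,q,b)$ satisfy (7) for some $M$. By Proposition 8, the pairs $(p,\chi(p,t))$ with $(p,t)\in D_0$ lie in a Borel null set $\mathcal N$.

Consequently $D_0$ is contained in the Borel set
$$\{(p,t):\chi'(p,t)>0,\ (p,\chi(p,t))\in\mathcal N\}.$$
The derivative of a locally Lipschitz function of one variable vanishes almost everywhere on the preimage of a null set. So almost all sections of this Borel set are null, and $D_0$ is null. $\square$

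**Remark 10** 1. If $f$ is differentiable, the set $D$ is empty and the conclusion holds in every dimension.

2. The conclusion also holds if the graph of $\partial f$ has zero $(n+1)$-dimensional Hausdorff measure, as it does for semialgebraic $f$ [11]. Indeed, if $D$ is not null, the image of this graph under the locally Lipschitz map $(x,x^*)\mapsto(x^*,\langle x^*,x\rangle)$ contains a set of positive measure in $\mathbb R^{n+1}$ (see [12] for the standard facts on Lipschitz maps).

3. Coercivity cannot simply be dropped. For $k>0$ the functions $(s,t)\mapsto ks+e^{-t^2}$ all have empty quasiconvex subdifferential, and their hulls are $(s,t)\mapsto ks$.

### 3.2 Counterexamples

Both counterexamples come from one construction, in which the extreme points of a slowly growing convex body move very fast in tangential directions.

Let $d=n-1\ge1$. The data are a vector $\omega\in\mathbb R^d$ with $\|\omega\|_\infty=1$, a number $0<\delta\le1/4$, and a sequence $1=\varepsilon_0>\varepsilon_1>\cdots$ tending to $0$. Put $W=1/(2\delta)\ge2$ and $c_k=\varepsilon_k-\varepsilon_{k+1}$, and consider the moving lattices
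$$\Lambda_k(a)=\delta^k\mathbb Z^d+a\,W^k\varepsilon_k^{-1}\omega\qquad(k\ge0,\ a\in\mathbb R).$$
For $q\in\mathbb R^d$ choose a point $\ell_k=\ell_k(a,q)$ of $\Lambda_k(a)$ nearest to $q$, so that $\|\ell_k-q\|_\infty\le\delta^k/2$. Define
$$\bar\xi(a,q)=\sum_kc_k\ell_k,\qquad\xi(a,q)=\Big(\bar\xi(a,q),\,-\tfrac12\sum_kc_k|\ell_k|^2\Big)\in\mathbb R^n,$$
$$H(a,q)=\tfrac12|q|^2-\tfrac12\sum_kc_k\operatorname{dist}(q,\Lambda_k(a))^2.$$
Since $\sum c_k=1$, for every $q'$ we have
$$H(a,q')-\langle(q',1),\xi(a,q)\rangle=\tfrac12\sum_kc_k\Big(|q'-\ell_k(a,q)|^2-\operatorname{dist}(q',\Lambda_k(a))^2\Big).\tag{11}$$
All terms on the right are nonnegative, and they vanish for $q'=q$. The distances to $\Lambda_k$ are at most $\sqrt d\,\delta^k/2$, and $\Lambda_k$ moves with speed at most $\sqrt d\,W^k/\varepsilon_k$. Hence
$$|H(a,q)-H(a',q)|\le\tfrac d2\sum_k(\delta W)^k\,|a-a'|=d\,|a-a'|.\tag{12}$$

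Given $(a,q)$ and $(a',q')$, put $s=a-a'$ and write
$$\ell_k-\ell_k'=\delta^km_k+sW^k\varepsilon_k^{-1}\omega,\qquad m_k\in\mathbb Z^d.$$
Since $\|\ell_j-\ell_k\|_\infty\le\delta^k$ for $j>k$, the point $\bar\xi$ differs from $\sum_{j<k}c_j\ell_j+\varepsilon_k\ell_k$ by at most $\varepsilon_{k+1}\delta^k$ in the sup norm. Therefore, *if $m_j=0$ for all $j<k$*, then
$$\|\bar\xi-\bar\xi'-\varepsilon_k\delta^km_k-s\sigma_k\omega\|_\infty\le2\varepsilon_{k+1}\delta^k,\tag{13}$$
where $\sigma_k=W^k+\sum_{j<k}c_jW^j/\varepsilon_j$ belongs to $[W^k,2W^k]$.

We now attach a small copy of this configuration to each vertex of a growing cross-polytope. Fix $\eta>0$ such that $\eta d\le1/2$, and $\eta\|\xi(a,q)\|_1\le1/5$ whenever $\|q\|_\infty\le3$. Let $\mathcal U$ be a set of $2n$ signed permutation matrices such that $Ue_n$ runs over all the vectors $\pm e_j$. For $a\ge1$ put
$$\Omega_a=\overline{\operatorname{co}}\,\{U(ae_n+\eta\xi(a,q)):U\in\mathcal U,\ \|q\|_\infty\le3\},$$
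and let $h(a,\cdot)$ be the support function of $\Omega_a$.

Let $p\in\mathbb S$. The points associated with $U$ give $\langle p,\cdot\rangle$ values within $\|p\|_\infty/5$ of $a\langle p,Ue_n\rangle$. So $h(a,p)>0$, and in computing $h(a,p)$ only those $U$ matter for which $\kappa=\langle p,Ue_n\rangle\ge\|p\|_\infty/2$. For such a $U$ we have $U^{-1}p=\kappa(q,1)$ with $\|q\|_\infty\le2$. By (11), its contribution is $\kappa(a+\eta H(a,q))$. Thus (12) gives, with $L=4\sqrt n$,
$$(a'-a)/L\le h(a',p)-h(a,p)\le2(a'-a)\qquad(1\le a\le a',\ p\in\mathbb S).\tag{14}$$
Choosing a maximizing $U$, we obtain a point
$$x(a,p)=U(ae_n+\eta\xi(a,q))\in\Omega_a\quad\text{with}\quad\langle p,x(a,p)\rangle=h(a,p).$$

Let $E$ be the closure of the set of all points $x(a,p)$, and let
$$u(y)=\min\{a\ge1:y\in\Omega_a\}.$$
By (14), $S_a(u)=\Omega_a$, $u(x(a,p))=a$, and
$$u(y)\le a+L\operatorname{dist}(y,\Omega_a).\tag{15}$$
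Hence $u$ is quasiconvex, coercive and $L$-Lipschitz. For $x\in E$ put $N(x)=N_{\Omega_{u(x)}}(x)$. Passing to the limit in $\langle p,x(a,p)\rangle=h(a,p)$ shows that $N(x)\ne\{0\}$.

Finally, let $x=x(a,p)$ and $x'=x(a',p')$ satisfy $|x-x'|\le1/4$. These points lie within $1/5$ of the vertices $aUe_n$ and $a'U'e_n$. Hence $U=U'$, and
$$|s|\le1,\qquad\|\bar\xi-\bar\xi'\|_\infty\le|x-x'|/\eta,\qquad|p-p'|\le|q-q'|.\tag{16}$$

Let $\Theta$ denote the set of strictly increasing, unbounded, 1-Lipschitz functions $\theta:[1,+\infty[\,\to\mathbb R$.

**Lemma 11** *Let $\theta\in\Theta$. Let $f$ be locally Lipschitz, with $f=\theta\circ u$ on $E$ and $f>\theta\circ u$ outside $E$. Then $f$ is admissible, $\hat f=\theta\circ u$, and*
$$\partial^qf(x)=\begin{cases}\partial f(x)\cap N(x),&\text{if }x\in E,\\ \emptyset,&\text{if }x\notin E.\end{cases}$$

**Proof** The function $f$ is coercive because $f\ge\theta\circ u$. The set $S_{\theta(a)}(f)$ is contained in $\Omega_a$ and contains every $x(a,p)$. Comparing support functions, we get $K_{\theta(a)}(f)=\Omega_a$. Hence $\hat f=\theta\circ u$, and $N_f(x)=N(x)$ for $x\in E$. Now apply Lemma 2. $\square$

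**Theorem 12** *Let $n\ge3$ and $0<\alpha<1-2/n$. There exist an admissible quasiconvex function $u$ with $\min u=1$ and an operator $T:\mathbb R^n\rightrightarrows\mathbb R^n$ with the following property. For every $\theta\in\Theta$ there is an admissible function $f_\theta$, which is the maximum of two $C^{1,\alpha}$ functions, such that for both choices of $\partial$*
$$\partial^qf_\theta=T\qquad\text{and}\qquad\hat f_\theta=\theta\circ u.$$

**Proof** For a large integer $J$ take
$$\omega=(1,J^{-1},\dots,J^{-(d-1)}),\qquad\delta=\sqrt6\,J^{-(d-1)/2},\qquad\varepsilon=\frac1{12J},\qquad\varepsilon_k=\varepsilon^k,$$
and put $r=\varepsilon\delta$. The hypothesis on $\alpha$ is equivalent to $(1-\alpha)(d-1)/2>\alpha$. We can therefore fix $J$ so that $\delta\le1/4$ and $2\delta^{1-\alpha}\le\varepsilon^\alpha$. The last inequality says that $2\delta\le r^\alpha$.

*Step 1. If $m\in\mathbb Z^d$, $|t|\le J^{d-1}/2$ and $\|m+t\omega\|_\infty\le1/(4J)$, then $m=0$.*

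The last coordinate satisfies $|m^d|\le\frac12+\frac1{4J}<1$, so it is zero. For $i<d$, the integer
$$m^i-Jm^{i+1}=(m^i+t\omega^i)-J(m^{i+1}+t\omega^{i+1})$$
has absolute value at most $\frac1{4J}+\frac14<1$, so it is zero as well.

*Step 2. If $|s|\le1$ and $\|\bar\xi-\bar\xi'\|_\infty\le\varepsilon r^k$, then $m_0=\dots=m_k=0$ and $|s|W^k\le3\varepsilon r^k$.*

We argue by induction on $k$. By the induction hypothesis (13) applies, and with $t=s\sigma_k/r^k$ it gives
$$\|m_k+t\omega\|_\infty\le3\varepsilon=\frac1{4J}.$$
If $k=0$, then $|t|\le1\le3/\delta^2$. If $k\ge1$, the induction hypothesis gives $|t|\le6W\varepsilon/r=3/\delta^2$. Since $3/\delta^2=J^{d-1}/2$, Step 1 yields $m_k=0$. Then $|t|\le3\varepsilon$, which is the required bound because $\sigma_k\ge W^k$.

*Step 3.* In the situation of Step 2 we have
$$|s|\le(2\delta r)^k\le r^{k(1+\alpha)},\qquad\|q-q'\|_\infty\le\delta^k+|s|W^k\varepsilon^{-k}\le2\delta^k\le2r^{k\alpha}.$$
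Let $x=x(a,p)$ and $x'=x(a',p')$. If $|x-x'|\le\eta\varepsilon$, then by (16) these bounds hold for every $k$ with $|x-x'|\le\eta\varepsilon r^k$. Hence
$$|p-p'|\le C|x-x'|^\alpha,\qquad|a-a'|\le C|x-x'|^{1+\alpha}.$$
For $|x-x'|>\eta\varepsilon$ the same inequalities hold because $|p-p'|\le2$ and $u$ is Lipschitz.

Thus $x(a,p)\mapsto p$ is well defined and extends to a continuous map $\nu:E\to\mathbb S$, with $\nu(x)\in N(x)$. For $x,x'\in E$ we have
$$|\nu(x')-\nu(x)|\le C|x'-x|^\alpha,\qquad|u(x')-u(x)|+|\langle\nu(x),x'-x\rangle|\le C|x'-x|^{1+\alpha}.\tag{17}$$
Only the scalar product remains to be checked. By (14),
$$\langle\nu(x),x'-x\rangle\le h(u(x'),\nu(x))-h(u(x),\nu(x))\le2|u(x')-u(x)|.$$
The lower bound follows by exchanging $x$ and $x'$ and using the estimate for $\nu$.

*Step 4. For all $x\in E$ and $v\in\mathbb R^n$,*
$$u(x+v)\le u(x)+L|\langle\nu(x),v\rangle|+C|v|^{1+\alpha}.\tag{18}$$

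First let $0<\varrho=|q'-q|\le\sqrt d$, and let $k$ be the least integer with $\sqrt d\,\delta^k\le\varrho/2$. Then $\delta^k\ge c\varrho$. Since $\varepsilon\ge\delta^{1/\alpha-1}$, we get $c_k\ge c\varrho^{1/\alpha-1}$. Moreover $|q'-\ell_k(a,q)|\ge3\varrho/4$ and $\operatorname{dist}(q',\Lambda_k(a))\le\varrho/4$. Keeping only the $k$-th term in (11), we obtain
$$H(a,q')-\langle(q',1),\xi(a,q)\rangle\ge c\,|q'-q|^{1+1/\alpha}.$$

By continuity it suffices to prove (18) for $x=x(a,p)$. We may use coordinates in which the corresponding $U$ is the identity. Then $p$ is a positive multiple of $P=(q,1)$, with $\|q\|_\infty\le2$. The function $G=h(a,\cdot)-\langle\cdot,x\rangle$ is sublinear and vanishes at $P$.

For $p'\in\mathbb S$ write $P+p'/4=\tau(q',1)$. Then $\tau\in[3/4,5/4]$ and $4\tau(q'-q,0)=p'-p_n'P$. Hence $\|q'-q\|_\infty\le1$ and $|q'-q|\ge\varsigma/5$, where $\varsigma=\operatorname{dist}(p',\mathbb Rp)$. Since $\|q'\|_\infty\le3$, we have $h(a,(q',1))\ge a+\eta H(a,q')$. Therefore
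$$G(p')\ge4G(P+p'/4)\ge3\eta\big(H(a,q')-\langle(q',1),\xi(a,q)\rangle\big)\ge c\,\varsigma^{1+1/\alpha}.$$
By Young's inequality,
$$\langle p',x+v\rangle-h(a,p')\le|\langle p,v\rangle|+\varsigma|v|-c\,\varsigma^{1+1/\alpha}\le|\langle p,v\rangle|+C|v|^{1+\alpha}.$$
As $p'\in\mathbb S$ is arbitrary, the right side bounds $\operatorname{dist}(x+v,\Omega_a)$. Now (18) follows from (15).

*Step 5.* Let $\theta\in\Theta$. By (17) and Theorem 4(i), there are $C^{1,\alpha}$ functions $w$ and $\phi$ such that on $E$
$$w=\theta\circ u,\qquad\nabla w=0,\qquad\phi=0,\qquad\nabla\phi=\nu.$$
With $\rho$ as in Theorem 4(ii) and a constant $M>0$, put
$$f_\theta=w+M\rho+L|\phi|=\max\{w+M\rho+L\phi,\ w+M\rho-L\phi\}.$$
Then $f_\theta=\theta\circ u$ on $E$. Let $y\notin E$, let $x$ be a point of $E$ nearest to $y$, and put $v=y-x$. Taylor's formula and (18) give
$$w(y)+L|\phi(y)|\ge\theta(u(x))+L|\langle\nu(x),v\rangle|-C|v|^{1+\alpha}\ge\theta(u(y))-C'|v|^{1+\alpha},$$
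with $C'$ independent of $y$. Choosing $M>C'$, we get $f_\theta>\theta\circ u$ outside $E$, so Lemma 11 applies.

At a point $x\in E$ we have
$$f_\theta(x+v)=f_\theta(x)+L|\langle\nu(x),v\rangle|+o(|v|).$$
Hence $\partial f_\theta(x)=[-L\nu(x),L\nu(x)]$ for both subdifferentials. The cone $N(x)$ contains $\nu(x)$. It does not contain $-\nu(x)$, because $h>0$ on $\mathbb S$. Thus $\partial^qf_\theta(x)=[0,L\nu(x)]$ on $E$, and $\partial^qf_\theta$ is empty elsewhere. This operator does not depend on $\theta$. $\square$

In the plane there is no room to keep the lattice points apart at all scales. The upper Dini subdifferential, however, needs only a sequence of scales.

**Theorem 13** *Let $n=2$ and $\partial=\partial^{D^+}$. There exist an admissible quasiconvex function $u$ with $\min u=1$ and an operator $T$ such that, for every $\theta\in\Theta$, some admissible Lipschitz function $f_\theta$ satisfies $\partial^qf_\theta=T$ and $\hat f_\theta=\theta\circ u$.*

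**Proof** Take $\omega=1$, $\delta=1/4$ (so that $W=2$) and $\varepsilon_{k+1}=\varepsilon_k/(k+8)$. Put
$$r_k=\varepsilon_k4^{-k},\qquad\tau_k=2^{-k}r_k,\qquad\gamma=\min\{\eta/8,\,1/(16L)\}.$$
We claim that
$$x,x'\in E,\quad|x-x'|<\gamma\tau_k\quad\Longrightarrow\quad|u(x)-u(x')|\le\Big(2^{-k}+\frac2{k+8}\Big)\tau_k.\tag{19}$$
It suffices to consider $x=x(a,p)$ and $x'=x(a',p')$. Then $|s|\le\tau_k/16$ because $u$ is $L$-Lipschitz, and $|\bar\xi-\bar\xi'|\le\tau_k/8$ by (16). Let $j\le k$, and suppose that $m_i=0$ for $i<j$. Since $\tau_k\le2^{-j}r_j$, inequality (13) gives
$$r_j|m_j|\le|\bar\xi-\bar\xi'|+2^{j+1}|s|+\frac{2r_j}{j+8}\le\frac{r_j}8+\frac{r_j}8+\frac{r_j}4.$$
So $m_j=0$. By induction, $m_0=\dots=m_k=0$. Now (13) gives $2^k|s|\le\tau_k/8+2r_k/(k+8)$, which implies (19).

For $\theta\in\Theta$ define
$$f_\theta(y)=\min_{z\in E}\{\theta(u(z))+2L|y-z|\}.$$
This function is $2L$-Lipschitz. Since $\theta\circ u$ is $L$-Lipschitz, we have $f_\theta=\theta\circ u$ on $E$ and $f_\theta\ge\theta\circ u+L\operatorname{dist}(\cdot,E)$. So Lemma 11 applies. It remains to show that
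$$\partial^qf_\theta(x)=N(x)\cap2L\,\mathbb B\qquad(x\in E).$$
The inclusion "$\subseteq$" follows from the Lipschitz bound.

Conversely, let $p\in N(x)$ with $|p|\le2L$, and let $v\in\mathbb S$. Put $t_k=\gamma\tau_k/5$, and let $z_k\in E$ attain the minimum that defines $f_\theta(x+t_kv)$. Comparison with $z=x$ gives
$$-L|z_k-x|+2L(|z_k-x|-t_k)\le2Lt_k,$$
so $|z_k-x|\le4t_k<\gamma\tau_k$. By (19), $u(z_k)=u(x)+o(t_k)$. By (14),
$$\langle p,z_k-x\rangle\le h(u(z_k),p)-h(u(x),p)=o(t_k).$$
Consequently
$$f_\theta(x+t_kv)\ge\theta(u(z_k))+\langle p,x+t_kv-z_k\rangle\ge f_\theta(x)+t_k\langle p,v\rangle-o(t_k).$$
Hence $p\in\partial^{D^+}f_\theta(x)$. $\square$

In Theorems 12 and 13, the choices $\theta(a)=a$ and $\theta(a)=a/2$ give two functions with the same quasiconvex subdifferential whose hulls are $u$ and $u/2$. Combining this with Theorem 9, we obtain the following classification.

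**Corollary 14** *Consider the implication*
$$\partial^qf=\partial^qg\quad\Longrightarrow\quad\hat g-\hat f\ \text{ is constant.}$$

*(i) With $\partial=\partial^F$, it holds for all admissible $f,g$ on $\mathbb R^n$ if and only if $n\le2$.*

*(ii) With $\partial=\partial^{D^+}$, it holds for all admissible $f,g$ on $\mathbb R^n$ if and only if $n=1$.*

*(iii) With either choice of $\partial$, and for $0<\alpha\le1$, it holds for all admissible lower-$C^{1,\alpha}$ functions $f,g$ on $\mathbb R^n$ if and only if $\alpha\ge1-2/n$.*
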